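# Perfectly Private and Fair Device Selection: The Optimal Total Gain from Lying Is $T^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## I. Problem Formulation and Main Result

We determine how truthful a repeated device-selection auction can be when it must hide every device's cost distribution throughout training. The question arises from FedFD, the mechanism of Li, Sun and Jiang [1], which combines perturbed bids, fair selection and $\gamma$-truthfulness. Its bid perturbation and its incentive bound both apply one round at a time. Over $T$ rounds, evidence about a device's costs accumulates, and a constant gain per round can add up to order $T$.

1) *Model.* There are $N$ devices and $T$ rounds, and the server selects at most $K<N$ devices per round. At the start of round $t$, device $i$ learns its cost $c_i^t\in[0,1]$. Costs are independent across devices and i.i.d. across rounds. We call $v_i^t=1-c_i^t$ the *surplus*. Its nondecreasing quantile function $q_i:[0,1]\to[0,1]$ is the device's *profile*. Profiles are arbitrary. Each device knows its own, and the server knows none. Breaking ties with private coins, the device obtains i.i.d. uniform *ranks* $u_i^t\in[0,1]$ with $v_i^t=q_i(u_i^t)$.

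In each round the devices send messages simultaneously, and the server then selects, pays and sends feedback. All spaces are standard Borel. A message may depend on the device's profile, its costs so far, its coins and its *view*, meaning its earlier messages and feedback. A *mechanism* consists of the server's rule and a prescribed strategy for each device and profile. Let $x_i^t$ indicate selection, and let $P_i$, assumed integrable, be the total payment minus $\sum_t x_i^t$. The utility of device $i$ is
$$U_i=\sum_{t=1}^T v_i^t x_i^t+P_i. \tag{1}$$

2) *Privacy.* The *transcript* lists all messages, feedback, selections and payments. A mechanism is *private* if, under the prescribed strategies, the transcript has the same law for every vector of profiles. This is profile-based privacy [2] with $\varepsilon=0$, imposed on the whole horizon. The server may learn that today is a relatively cheap day for a device, but it learns nothing about the device's cost distribution.

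3) *Truthfulness and responsiveness.* A mechanism is *$\gamma$-truthful* if, for all profiles, no device can raise $\mathbb E[U_i]$ by more than $\gamma$ through an adaptive deviation while the others comply. Thus $\gamma$ bounds the **total** gain over all $T$ rounds.

Ignoring all messages is private and truthful, so we also measure the benefit over blind selection. A mechanism is *$\alpha$-responsive* if $\sum_t\mathrm{Cov}(v_i^t,x_i^t)\ge\alpha T$ for some device and some vector of profiles.

Responsiveness explains why we protect the profile rather than the entire cost sequence. If the transcript were $\varepsilon$-differentially private in a device's entire sequence, their mutual information would be at most $\varepsilon$. Independence across rounds and Pinsker's inequality would then give $\alpha\le\sqrt{\varepsilon/(2T)}$.

4) *Main result.* Fix $N$ and $K$.

- Every private mechanism, truthful or not, selects each device at a rate that does not depend on the profiles. Its rates and surpluses can be matched, up to $o(1)$ per round, by a private and individually rational mechanism with
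$$\gamma=T^{-1/2}(\ln T)^{O(1)}$$
(Theorems 1–3).
- For each fixed $\alpha>0$, every private $\alpha$-responsive mechanism has $\gamma\ge T^{-1/2-o(1)}$, whatever messages and payments it uses (Theorem 4).

Hence the total gain from lying can vanish as the horizon grows, and the optimal exponent is exactly $-1/2$.

5) *Earlier work.* Selecting by rank is CDF-based scheduling [3]. Quantile signals underlie the characterization of privacy-preserving signals in [4], and Theorem 3(a) is a dynamic counterpart of that idea. Rankings give robust incentives when an agent sees all its values at once [5]. Here they arrive online.

Linking decisions over time to create incentives goes back to [6]. The closest bounds on the total gain grow with $T$. They are $\tilde O(\sqrt T)$ for known distributions [7] and for unknown identical distributions [8], and $o(T)$ for the prior-free mechanism of [9]. For the repeated virtual first-price auction, [10] obtains error terms that are logarithmic for a regular class of distributions and $O(\sqrt T)$ in general. Promised-utility mechanisms achieve exact truthfulness when the server knows the distributions [11].

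We use promised utility and Myerson's payment formula [12], with each promise expressed as a curve over ranks so that it has the right value for every profile. The two-scale settlement of these curves and the matching lower bound are, to our knowledge, new.

6) *Scope.* Unlike [1], we do not learn device qualities or impose a budget. The lower bound concerns perfect privacy, and we leave the case $\varepsilon>0$ open.

## II. Mechanism Design and Complexity Analysis

We describe the mechanism, called rank settlement (RS), component by component. Each device sends a report $m\in[0,1]$, and its prescribed report is its rank. Every selected device is paid $1$, so $P_i=0$.

1) *Rank rules.* A *rank rule* is a randomized map from $[0,1]^N$ to sets of at most $K$ devices whose curves
$$f_i(m)=\mathbb P[\,i\text{ is selected}\mid m_i=m\,]$$
are nondecreasing, where the other reports are independent and uniform. The rule is *$D$-smooth*, for $D\ge1$, if each $f_i'$ is at most $D$ and is $D$-Lipschitz. For example, selecting the $K$ highest reports is $N^2$-smooth. RS takes a $D$-smooth rank rule as input.

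2) *Parameters.* Put $\lambda=\ln T$ and $J=\lceil2\log_2T\rceil$. Choose an integer $n$ with
$$256D^2T\le n^{3/2},\qquad NJn\le T. \tag{2}$$
Throughout, $T$ exceeds a sufficiently large absolute constant. Let $\Delta$, and then $\theta$, be the smallest reciprocals of integers satisfying
$$\Delta\ge\lambda^2/\sqrt n,\qquad \theta\ge8D\lambda\sqrt{T\Delta}/n. \tag{3}$$
Each is at most twice its lower bound. Eq. (2) and Eq. (3) give $\theta\le\Delta$ and $n\theta\ge8\lambda^2T^{1/4}$. Divide $[0,1]$ into *coarse cells* of width $\Delta$ and, separately, into *fine cells* of width $\theta$. Let $I(s)$ be the fine cell containing $s$. For $1\le j\le J$, set
$$a_j=2^{-j},\qquad \omega_j=a_j\theta/2,\qquad b_j(m)=\tfrac12+a_j(m-\tfrac12).$$

3) *Schedule.* Stage $0$ runs the rank rule for $n_0=T-NJn$ rounds. The remaining rounds are divided among the devices, giving each device $J$ settlement stages of $n$ rounds in which no other device is selected. A device's *turns* are the rounds of stage $0$ and its own settlement rounds.

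For the rest of this section we fix a device and let subscripts denote stages. Let $f_0$ be its curve in the rank rule. In stage $j\ge1$, a report $m$ is selected with probability
$$f_j(m)=b_j(m)+r_j(m),$$
where $r_j$ repays the debt from stage $j-1$.

4) *Debts.* Write $f_j=g_j+e_j$. For $j=0$, take $g_0=f_0$ and $e_0=0$. For $j\ge1$, let $g_j$ be the piecewise linear interpolant of $f_j$ at the endpoints of the coarse cells, using either one-sided derivative at those endpoints. In each stage $j<J$, summing over the reports received so far in that stage, the server maintains
$$\xi(s)=\sum_t\big(\mathbb I\{m_t>s\}-(1-s)\big),\qquad \sigma(I)=\sum_t\Big(e_j(m_t)\mathbb I\{m_t\in I\}-\int_Ie_j\Big),$$
and the *debt curve*
$$d(s)=g_j'(s)\,\xi(s)+\sigma(I(s))/\theta. \tag{4}$$
At the end of the stage it sets $r_{j+1}=-d/n$ and resets the sums. No debt is recorded in stage $J$.

The first term of Eq. (4) is Myerson's payment for $g_j$, collected as future service at rank $s$. It involves a derivative, so applying it repeatedly would amplify oscillations at scales below $n^{-1/2}$. The second term charges for those oscillations without differentiating them.

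5) *Audits.* Let $\nu_0=T$ and $\nu_j=n$ for $j\ge1$. After every turn of a stage $j<J$, the server checks the following conditions.

- $\sup|\xi|\le\lambda\sqrt{\nu_j}$, and the oscillation of $\xi$ on each closed coarse cell is at most $\lambda\sqrt{\nu_j\Delta}$.
- If $j\ge1$, each fine cell $I$ holds at most $2n\theta$ of the stage's reports, and $|\sigma(I)|\le\omega_j\lambda\sqrt{n\theta}$.

A device that fails is suspended and is never selected again. Its reports still enter the rank rule, and any slot it would have won stays idle.

6) *Overall complexity.* Each device sends one number per round. Its state consists of $O(T)$ numbers, and an update and audit take $O(T)$ operations if evaluations and integrals of the input curve have unit cost. A round therefore costs $O(NT)$ operations plus one call to the rank rule.

## III. Theoretical Analysis

**Theorem 1:** RS is well defined and is $\gamma$-truthful with
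$$\gamma\le2600\,D^2\lambda^4\,T\,n^{-3/2}.$$

*Proof:* We first show that the audits keep the curves regular and that a truthful device rarely fails them. We then bound the gain of an arbitrary strategy.

We claim that every stage $j\ge1$ reached without suspension satisfies
$$\sup|r_j|\le a_j/4,\qquad \operatorname{osc} r_j\le\omega_j\ \text{ on each closed coarse cell}. \tag{5}$$
Eq. (5) implies $0\le f_j\le1$. Since $\theta\le\Delta$, it also implies
$$|e_j|\le\omega_j,\qquad |g_j'-a_j|\le\omega_j/\Delta\le a_j/2. \tag{6}$$

After a passed audit in stage $0$, Eq. (2) gives $|d|/n\le D\lambda\sqrt T/n\le1/8$. The oscillation of $d/n$ on a coarse cell is at most
$$\big(D\lambda\sqrt{T\Delta}+D\Delta\lambda\sqrt T\big)/n\le\theta/4=\omega_1.$$
Now assume Eq. (5) in a stage $1\le j<J$. After a passed audit, Eq. (4) and Eq. (6) give
$$\frac{|d-a_j\xi|}{n}\le\omega_j\Big(\frac{\lambda}{\Delta\sqrt n}+\frac{\lambda}{\sqrt{n\theta}}\Big)\le\frac{\omega_j}{8}.$$
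The oscillation of $a_j\xi/n$ on a coarse cell is at most $a_j\lambda\sqrt{\Delta/n}\le\omega_j/4$. The oscillation of $d/n$ is therefore at most $\omega_j/2=\omega_{j+1}$. Also $|d|/n\le a_j\lambda/\sqrt n+\omega_j/8\le a_{j+1}/4$. This proves Eq. (5) by induction.

A single report changes $d$ by at most $D$ in stage $0$ and by at most $3a_j$ in stage $j\ge1$. So even at a failed audit we have $|d|/n\le a_{j+1}/2$, and hence
$$0\le nb_{j+1}-d\le n. \tag{7}$$

To bound the probability of suspension we use Freedman's inequality [13].

**Lemma 1 (Freedman's Inequality):** Let $M$ be a martingale with $M_0=0$, increments at most $b$ in absolute value, and total conditional variance at most $V$. Then
$$\mathbb P\big[\max_t|M_t|\ge y\big]\le2\exp\Big(-\frac{y^2}{2V+2by/3}\Big).$$

Suppose the device is truthful. In each stage, apply Lemma 1 to the following martingales, where $s$ and $s'$ are multiples of $1/T$.

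- $\xi(s)$, with $b=1$, $V=\nu_j$ and $y=\lambda\sqrt{\nu_j}/2$.
- $\xi(s)-\xi(s')$ for $|s-s'|\le2\Delta$, with $b=1$, $V=2\nu_j\Delta$ and $y=\lambda\sqrt{\nu_j\Delta}/2$.
- For $j\ge1$, the centered count of each fine cell, with $b=1$ and $V=y=n\theta$.
- For $j\ge1$, each $\sigma(I)$, with $b=2\omega_j$, $V=n\theta\omega_j^2$ and $y=\omega_j\lambda\sqrt{n\theta}$.

Each bound is at most $2e^{-c\lambda^2}$ for an absolute $c>0$. For $s$ between adjacent grid points $s_1<s_2$, we have $\xi(s_2)-1\le\xi(s)\le\xi(s_1)+1$, so the grid estimates imply the audit conditions. A union bound over $O(JT^2)$ events shows that a truthful device is suspended with probability at most $T^{-2}$.

Next, fix a profile $q$ and any strategy. In stage $j$, with $k$ turns of that stage remaining, define the promised value
$$\Pi=k\int qf_j-\int qd+n\sum_{l>j}\int qb_l. \tag{8}$$
Integrals without limits are over $[0,1]$. The value $\Pi$ does not change when a new stage begins, and it is $0$ at the end of stage $J$. At a suspension, Eq. (7) gives $0\le\Pi\le T$. Let $\Pi_0$ be its initial value, and let $\Pi_{\rm end}$ be its value at suspension or completion.

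Consider a turn with true rank $u$ and report $m$. The selection probability is $f_j(m)$; in stage $0$ this holds because the other reports are fresh uniform variables. Let $Z$ be $q(u)f_j(m)$ plus the change in $\Pi$. Summing over the turns up to suspension or completion,
$$\mathbb E[U]=\Pi_0-\mathbb E[\Pi_{\rm end}]+\mathbb E\sum Z. \tag{9}$$

Let $\bar q(m)$ be the average of $q$ on $I(m)$, and put $G(u)=q(u)g_j(u)-\int_0^uqg_j'$. For $j<J$, substituting Eq. (4) into Eq. (8) gives
$$Z=\Big(G(u)-\int G\Big)+A(u,m)-\int e_j(q-\bar q), \tag{10}$$
where
$$A(u,m)=\int_u^m\big(q(u)-q(s)\big)g_j'(s)\,ds+e_j(m)\big(q(u)-\bar q(m)\big).$$
The first term of Eq. (10) has conditional mean zero under every strategy, because $u$ is a fresh uniform variable. If $m=u$, all of $Z$ has conditional mean zero, and the same is true in stage $J$. Truthful reporting therefore earns
$$\mathbb E[U]\ge\Pi_0-\frac1T\ge n_0\int qf_0-1. \tag{11}$$

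For an arbitrary strategy we consider three cases.

*Stage $0$.* Here $e_0=0$ and $g_0'\ge0$. Since $q$ is nondecreasing, $A\le0$.

*Stages $1\le j<J$.* Extend $q$ by constants outside $[0,1]$. We claim that
$$A(u,m)\le\omega_j\big(q(m+\theta)-q(m-\theta)\big). \tag{12}$$
Suppose $u\ge m$; the other case is symmetric. Put $w=(q(u)-q(m+\theta))^+$. If $w>0$, then $[m,m+\theta]\subset[m,u]$. By Eq. (6), the integral in $A$ is therefore at most $-(a_j/2)\theta w=-\omega_jw$. On the other hand, $|e_j|\le\omega_j$ and
$$|q(u)-\bar q(m)|\le w+q(m+\theta)-q(m-\theta).$$
Adding the two bounds proves Eq. (12).

Each fine cell receives at most $2n\theta+1\le3n\theta$ reports, including a report that triggers suspension. Also $\sum_k\big(q((k+2)\theta)-q((k-1)\theta)\big)\le3$. Thus $A$ sums to at most $9n\theta\omega_j$ over the stage. The last term of Eq. (10) is at most $\omega_j\theta$ per turn in absolute value. The stage contributes at most $10n\theta\omega_j=5n\theta^2a_j$ to Eq. (9).

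*Stage $J$.* The curve $f_J$ varies by at most $2a_J$, so this stage contributes at most $2na_J\le2/T$.

Since $\Pi_{\rm end}\ge0$, every strategy earns at most $\Pi_0+5n\theta^2+2/T$. Comparing with Eq. (11) gives $\gamma\le5n\theta^2+3/T$. Finally, the choice of $\Delta$ and $\theta$ gives $n\theta^2\le512D^2\lambda^4Tn^{-3/2}$. ■

**Theorem 2:** RS is private and is individually rational in every round. Any private mechanism that gives every profile nonnegative expected utility pays at least as much per task in expectation.

*Proof:* The prescribed reports are independent and uniform for all profiles, and the transcript depends only on these reports and the server's coins. This proves privacy. A selected device receives $1\ge c_i^t$, which proves individual rationality.

In any mechanism, a device whose cost is always $1$ has $U_i=P_i$. Individual rationality forces $\mathbb E[P_i]\ge0$ for this profile, and privacy makes $\mathbb E[P_i]$ the same for all profiles. ■

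**Theorem 3:**

(a) For every private mechanism $\mathcal M$ there are shares $h_i$ such that $\mathbb E\sum_tx_i^t=h_iT$ for all profiles. For each $\kappa\in(0,1/2]$ there is a $\kappa^{-2}$-smooth rank rule with the following property. For any $n$ satisfying Eq. (2) and all profiles, RS gives each device $i$, in expectation, at least $h_iT-NJn-1$ tasks and at least its total surplus under $\mathcal M$ minus $NJn+4\kappa T+1$.

(b) With the rule that selects the $K$ highest reports, RS gives each device expected total surplus at least
$$\rho\,T\int_{1-K/N}^1q_i-NJn-1,\qquad \rho=\frac{\mathbb E[\min\{\mathrm{Bin}(N,K/N),K\}]}{K}\ge1-\frac1e.$$
No mechanism, private or not, can guarantee every device a larger factor than $\rho$.

Taking $n=\lfloor T/\lambda^2\rfloor$ and $\kappa=1/\lambda$ makes the loss in (a) $O(NT/\ln T)$, while Theorem 1 gives $\gamma=O(T^{-1/2}\ln^{11}T)$. For a fixed smooth rule, smaller $n$ gives other trade-offs. For example, $n\approx T^{4/5}$ gives loss $\tilde O(T^{4/5})$ and $\gamma=\tilde O(T^{-1/5})$.

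The benchmark in (b) gives a device its own best $K/N$ fraction of rounds. The factor $\rho$ is a known benchmark value (see [9] for $K=1$). Part (b) shows that privacy and vanishing $\gamma$ do not lower it.

*Proof:* The shares exist because selections are part of the transcript. For the comparison we use the Hardy–Littlewood inequality [14].

**Lemma 2 (Rearrangement):** If bounded random variables $v$ and $\pi$ have quantile functions $q$ and $f$, then $\mathbb E[v\pi]\le\int qf$.

Condition on the transcript $H$ before round $t$. Each party's contribution to $H$ depends only on its own private data and on earlier entries of $H$. The private data of the devices and of the server therefore remain independent given $H$. The current costs are independent of $H$. By privacy, the conditional law of each message does not depend on the profiles, and neither does
$$\pi_i(m)=\mathbb P[x_i^t=1\mid H,\ m_i=m].$$
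Let $f_{i,H}$ be the quantile function of $\pi_i(m_i)$. Lemma 2 gives
$$\mathbb E[v_i^tx_i^t\mid H]=\mathbb E[v_i^t\pi_i(m_i)\mid H]\le\int q_if_{i,H}. \tag{13}$$

A rank $u$ can be *translated* into a message by sampling $m_i$ conditionally on $H$ and on $\pi_i(m_i)=f_{i,H}(u)$. A uniform rank then yields a message with the correct law.

Define a rank rule by drawing a uniform $t$ and a transcript $H$, translating all reports, and selecting as $\mathcal M$ would. Its curves are $f_i=\mathbb E[f_{i,H}]$, and $\int f_i=h_i$. By Eq. (13), the total surplus of device $i$ under $\mathcal M$ is at most $T\int q_if_i$.

To smooth the rule, add independent uniform noise from $[-\kappa,\kappa]$ to each report and reflect at $0$ and $1$. This preserves uniformity and hence the shares. With $f_i$ extended by reflection, the new curve has derivative
$$\frac{f_i(u+\kappa)-f_i(u-\kappa)}{2\kappa}\in\Big[0,\frac1{2\kappa}\Big],$$
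and it differs from $f_i$ by at most $2\kappa$ in $L^1$. Smoothing twice gives a $\kappa^{-2}$-smooth rule at $L^1$ distance at most $4\kappa$. Eq. (11) now gives the surplus bound. Applied to $q\equiv1$, it also gives the bound on tasks, which holds for all profiles by privacy.

For (b), let $f$ be the common curve. By symmetry,
$$\int_{1-p}^1f=\frac1N\,\mathbb E[\min\{\mathrm{Bin}(N,p),K\}].$$
This function of $p$ is concave and nondecreasing, vanishes at $0$, and equals $\rho K/N$ at $p=K/N$. It is therefore at least $\rho\min\{p,K/N\}$. Writing $q_i=\int_0^1\mathbb I\{q_i>y\}\,dy$ and using Eq. (11) proves the guarantee.

The inequality $\min\{B,K\}/K\ge1-(1-1/K)^B$ for integers $B\ge0$ gives $\rho\ge1-(1-1/N)^N\ge1-1/e$. If all surpluses are Bernoulli with mean $K/N$, the benchmarks sum to $KT$, while any allocation has expected total surplus at most $\rho KT$. ■

**Theorem 4:** For all $\alpha,\eta>0$ there is $T_0$ such that, for $T\ge T_0$ and all $N$ and $K$, every private, $\alpha$-responsive and $\gamma$-truthful mechanism has
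$$\gamma\ge T^{-1/2-\eta}.$$

*Proof:* We construct a family of deviations whose transcript laws average to the prescribed law, so that payments cancel. This use of undetectable deviations follows [15]. The deviations are arranged so that the server's later reactions also cancel, apart from a negligible remainder.

We first reduce to ranks. Fix the responsive device and the profiles of the others. Repeat the argument for Eq. (13), conditioning on the device's view instead of the whole transcript. This gives nondecreasing curves $f_t:[0,1]\to[0,1]$, determined before round $t$, together with a translation of ranks into messages.

Given its view, the device's private data are independent of the rest of the transcript. Translating i.i.d. uniform ranks $u_t$ therefore reproduces the prescribed transcript law. All expectations below refer to this process. By Lemma 2, the prescribed utility of a profile $q$ is at most
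$$\mathbb E[P]+\sum_t\mathbb E\int qf_t. \tag{14}$$
Take $f_t$ right-continuous and extend it by constants outside $[0,1]$. Every profile satisfies $\int_w^1(q-\int q)\le w(1-w)$. Responsiveness and integration by parts give $\sum_t\mathbb E\int w(1-w)\,df_t(w)\ge\alpha T$. Since each $df_t$ has mass at most $1$,
$$\sum_t\mathbb E\int_{[\alpha/2,\,1-\alpha/2]}df_t\ge\alpha T. \tag{15}$$

We use the profiles $q^s(u)=\mathbb I\{u>s\}$ and the functions
$$y_t(s,u)=\big(f_t(u)-f_t(s)\big)\mathbb I\{u>s\}+(1-s)f_t(s).$$
They satisfy $\int y_t(s,u)\,du=\int_s^1f_t=\int q^sf_t$.

Next, we construct the deviations. We may assume $\eta<1/4$. Put $\ell=T^{-1/2-\eta/2}$ and $k=\lceil2/\eta\rceil$. Below, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\eta$.

Fix a nonzero $C^\infty$ function $\psi$ supported in $[0,1]$. For $z\in[\alpha/2-\ell,\,1-\alpha/2]$, let $W=[z,z+\ell]$ and define
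$$\phi_j(s)=\ell^j\,\psi^{(k+1-j)}\Big(\frac{s-z}{\ell}\Big)\quad(0\le j\le k+1),\qquad \zeta(u)=\frac{\mathbb I\{u>z+\ell\}}{1-z-\ell}-\frac{\mathbb I\{u<z\}}{z}.$$
Each $\phi_j$ is supported in $W$ and satisfies $|\phi_j|\le C\ell^j$. For $j\le k$ we have $\phi_{j+1}'=\phi_j$ and $\int\phi_j=0$. Also $\int\zeta=0$ and $|\zeta|\le C$.

Define martingales, all starting at $0$, by
$$M_t^0=M_{t-1}^0+\phi_0(u_t),\qquad M_t^j=M_{t-1}^j+M_{t-1}^{j-1}\zeta(u_t)\quad(1\le j\le k).$$
Let $B_j=\lambda\sqrt{T\ell}\,(\lambda\sqrt T)^j$. Let $\tau$ be the first time that some $|M_t^j|$ exceeds $B_j$, and freeze all the martingales at $\tau$. Apply Lemma 1 with $(b,V)=(C,\,CT\ell)$ for $j=0$ and with $(b,V)=(CB_{j-1},\,CTB_{j-1}^2)$ for $j\ge1$. This gives
$$\mathbb P[\tau\le T]\le Ce^{-c\lambda^2}. \tag{16}$$
For large $T$ we have $|M_t^j|\le2B_j$, and
$$B_j\ell^j\le B_0,\qquad B_k\ell^k=o(\ell). \tag{17}$$

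For $s\in W$, define
$$\Lambda_t(s)=-\sum_{j=0}^kM_t^j\phi_j(s),\qquad L_t(s)=1+\beta\Lambda_t(s),\qquad \beta=\frac{\beta_0}{\lambda^2T\ell},$$
where the constant $\beta_0\in(0,1]$ is chosen at the end. By Eq. (17), $|\Lambda_t|\le CB_0$, and $\beta B_0\to0$. Thus $L_t(s)$ is a martingale with values in $[1/2,3/2]$.

The device with profile $q^s$ deviates as follows. In round $t$ it translates a false rank $u_t$ whose conditional density is $p_t=L_t(s)/L_{t-1}(s)$, viewed as a function of $u_t$. It generates this false rank as an increasing function of its true rank. The law of the false ranks and the transcript then has density $L_T(s)$ relative to the reference process.

We now bound the gain of this deviation. The device has surplus $1$ exactly when $u_t>s'$, where $\int_{s'}^1p_t=1-s$. On the event $\{\tau\ge t\}$,
$$\Lambda_t(s)-\Lambda_{t-1}(s)=-\phi_0(u_t)\phi_0(s)-\zeta(u_t)\sum_{j=1}^kM_{t-1}^{j-1}\phi_j(s). \tag{18}$$
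Integrating over $u_t>s$ and using Eq. (17) gives
$$\Big|\int_s^1p_t-(1-s)\Big|\le\delta:=C\beta B_0\ell.$$
This bound also holds after $\tau$, when $p_t=1$. Since $p_t\ge1/3$, it follows that $|s'-s|\le3\delta$. The conditional expected surplus in round $t$ is therefore
$$\int_{s'}^1f_tp_t=\int_{s'}^1\big(f_t-f_t(s)\big)p_t+(1-s)f_t(s)\ge\int y_t(s,u)p_t(u)\,du-\delta\,O_t(s),$$
where $O_t(s)=f_t(s+3\delta)-f_t(s-3\delta)$. Comparing with Eq. (14), $\gamma$-truthfulness implies
$$\gamma\ge\beta\,\mathbb E[\Lambda_T(s)P]+\beta\sum_t\mathbb E[\Lambda_t(s)y_t(s,u_t)]-2\delta\sum_t\mathbb E[O_t(s)]. \tag{19}$$

We integrate Eq. (19) over $s\in W$. The payment term vanishes because $\int_W\Lambda_T=0$ on every path. For the second term we use three identities, valid for $j\le k$:
$$\iint\phi_j(s)\,y_t(s,u)\,du\,ds=\int\phi_{j+1}f_t, \tag{20}$$
$$\iint\phi_j(s)\,\zeta(u)\,y_t(s,u)\,du\,ds=-\int\phi_jf_t, \tag{21}$$
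$$\iint\phi_0(s)\,\phi_0(u)\,y_t(s,u)\,du\,ds=-\int\phi_1^2\,df_t. \tag{22}$$
Eq. (20) follows from Fubini's theorem. For Eq. (21), note that on $W$ the function $\int\zeta(u)y_t(s,u)\,du$ equals a constant minus $f_t(s)$, and $\int\phi_j=0$. For Eq. (22), the term $(1-s)f_t(s)$ drops out because $\int\phi_0=0$. We then write $f_t(u)-f_t(s)=\int_{(s,u]}df_t$ and use $\int_0^w\phi_0=\phi_1(w)=-\int_w^1\phi_0$.

On $\{\tau\ge t\}$, Eq. (18) and Eq. (20)–Eq. (22) show that the conditional expectation of $\int_W\Lambda_t(s)y_t(s,u_t)\,ds$, given the past, is
$$-\sum_{j=0}^kM_{t-1}^j\!\int\phi_{j+1}f_t+\sum_{j=1}^kM_{t-1}^{j-1}\!\int\phi_jf_t+\int\phi_1^2\,df_t=\int\phi_1^2\,df_t-M_{t-1}^k\!\int\phi_{k+1}f_t.$$
The last term has magnitude at most $CB_k\ell^{k+2}=o(\ell^3)$ by Eq. (17). By Eq. (16), the event $\{\tau<t\}$ also changes the expectation by $o(\ell^3)$. These estimates are uniform in $t$, $z$ and the mechanism. Hence
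$$\gamma\ell\ge\beta\sum_t\mathbb E\int\phi_1^2\,df_t-o(\beta T\ell^3)-2\delta\sum_t\mathbb E\int_WO_t. \tag{23}$$

Finally, we integrate Eq. (23) over $z$, which ranges over an interval of length at most $1$. For each $w\in[\alpha/2,1-\alpha/2]$,
$$\int\phi_1(w)^2\,dz=\ell^3\int\big(\psi^{(k)}\big)^2=c\ell^3.$$
Also $\int\!\int_WO_t\,ds\,dz\le6\delta\ell$. Using Eq. (15) and $\delta^2=C\beta^2\lambda^2T\ell^3$, we obtain
$$\gamma\ge c\beta T\ell^2-C\beta^2\lambda^2T^2\ell^3=\big(c\beta_0-C\beta_0^2\big)\frac{\ell}{\lambda^2}.$$
For sufficiently small $\beta_0$, this is a positive constant times $T^{-1/2-\eta/2}/\ln^2T$, which exceeds $T^{-1/2-\eta}$ for large $T$. ■
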